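\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{nicefrac}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{theorem*}{Theorem}

\setenumerate[1]{label=\textup{(\roman*)},leftmargin=*}
\newcommand{\pref}{\succsim}

\begin{document}

\title{Incompatibility of SD-Efficiency, Weak Strategyproofness, and Proportionality in Random Assignment with Indifferences and Four or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz, Luo, and Rizkallah proved that the probabilistic serial (PS) rule has no ex post efficient and weakly SD-strategyproof extension to preferences with indifferences. We show that with $n\geq 4$ agents the obstruction is not specific to PS, and that it is large. Consider any rule for strict preferences that, like PS, is SD-efficient and satisfies strong equal treatment of equals. If it has such an extension, then at some profile it gives an agent her worst object with probability $1/3$. Under PS this probability is at most $1/n$. We also prove that for $n\geq4$, when indifferences are allowed, no rule is SD-efficient, weakly SD-strategyproof, and proportional. This needs no symmetry assumption, and the bound on $n$ is tight. For $n\geq16$, proportionality must fail by more than an additive $1/16-1/n$. If an SD-efficient and weakly SD-strategyproof rule also treats equals equally, then it must fail proportionality by at least $1/2-o(1)$.
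\end{abstract}

\maketitle

\section{Introduction}

In the random assignment problem, $n$ agents rank $n$ objects, and a rule gives each agent a lottery over the objects. Only rankings are reported, so lotteries are usually compared by stochastic dominance (SD). A rule is SD-efficient if its outcome never admits a Pareto improvement with respect to SD. It is weakly SD-strategyproof if no misreport yields a lottery that strictly dominates the truthful one. It is proportional, or satisfies the equal division lower bound, if each agent's lottery weakly dominates the uniform lottery. Under a proportional rule, an agent receives one of her $r$ worst objects with probability at most $r/n$.

For strict preferences, the probabilistic serial (PS) rule of Bogomolnaia and Moulin~\cite{BM} has all three properties. Katta and Sethuraman~\cite{KS} extended PS to preferences with indifferences, at the cost of weak SD-strategyproofness. Aziz, Luo, and Rizkallah~\cite{ALR} then proved that for $n\geq3$, no ex post efficient and weakly SD-strategyproof rule agrees with PS at all strict profiles.

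Their theorem excludes one rule. Could a different rule offer the guarantees of PS when indifferences are allowed, at least approximately? We prove that it cannot. The statement uses two further notions. \emph{Strong equal treatment of equals} requires that agents whose strict lists begin in the same way receive the same shares of the objects in that common beginning. \emph{Top-strategyproofness} requires that an agent who can obtain a most preferred object with certainty by lying can also do so by telling the truth. The former is satisfied by PS, and the latter follows from weak SD-strategyproofness.

\begin{theorem*}
Let $f$ be a rule for $n$ agents who may express indifferences, and let $r\geq1$ be an integer.
\begin{enumerate}
\item Let $n\geq2r+2$. Suppose that $f$ is ex post efficient and top-strategyproof, and that at strict profiles it is SD-efficient and satisfies strong equal treatment of equals. Then at some strict profile an agent receives one of her $r$ worst objects with probability $r/(2r+1)$.
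\item Suppose that $f$ is SD-efficient and weakly SD-strategyproof. If $n\geq4$, then $f$ is not proportional. If $n\geq16$, then it violates proportionality by more than an additive $1/16-1/n$.
\item Let $n\geq2r+3$. Suppose that $f$ is SD-efficient, is weakly SD-strategyproof, and treats equals equally. Then at some profile an agent receives one of her $r$ worst objects with probability at least $r/(2r+2)$.
\end{enumerate}
\end{theorem*}

For every $n\geq4$, part~(i) strengthens the theorem of~\cite{ALR} in three ways. It replaces PS by two of its properties, it weakens the incentive requirement, and it shows that the worst-case probability of receiving the worst object must rise from $1/n$ to at least $1/3$. Parts (ii) and (iii) assume SD-efficiency at all profiles. In return, (ii) needs no symmetry and (iii) needs only equal treatment of equals. Both hold even if agents have at most three indifference classes. For $n=3$, random serial dictatorship is proportional and has all the properties assumed above. That case of~\cite{ALR} therefore depends on further features of PS, and it does not follow from our results.

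\paragraph{Related Work}

Several impossibilities are known for the stronger notion of SD-strategyproofness, under which the truthful lottery must dominate every lottery obtainable by lying. For $n\geq4$ and strict preferences, no SD-efficient and SD-strategyproof rule treats equals equally~\cite{BM}. Athanassoglou and Sethuraman~\cite{AS} and Nesterov~\cite{N} obtained the corresponding impossibility for proportionality. Because of PS, these results cannot be extended to weak SD-strategyproofness on the strict domain.

With indifferences, weak SD-strategyproofness is incompatible with SD-efficiency and envy-freeness~\cite{KS}. Sethuraman and Ye~\cite{SY} proved this with ex post efficiency and on a restricted domain. Envy-freeness implies proportionality, so part~(ii) strengthens the result of~\cite{KS} for $n\geq4$. Aziz~\cite{A} showed that SD-efficiency and weak SD-strategyproofness are incompatible with individual rationality when agents may have arbitrary fractional endowments. Part~(ii) shows that, with indifferences, equal endowments suffice. Aziz and Kasajima~\cite{AK} give related impossibilities for multi-unit demands.

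In randomized voting, Brandl et al.~\cite{BBEG} proved that anonymity, neutrality, SD-efficiency, and weak SD-strategyproofness are incompatible for at least four voters and four alternatives. Brandt~\cite{B} recently removed neutrality and proved versions that depend only on the supports of lotteries. Top-strategyproofness is the assignment analogue of a consequence of Kelly-strategyproofness that he uses \cite[Lemma~1(T)]{B}. The voting results do not transfer directly to assignment, where an agent cares only about her own object.

\section{Preliminaries}

Let $N$ be a set of $n$ agents and $O$ a set of $n$ objects. A \emph{profile} $\pref$ specifies a complete and transitive relation $\pref_i$ on $O$ for each agent $i$, with strict part $\succ_i$. The profile is \emph{strict} if nobody is indifferent between distinct objects. We write a preference by listing its indifference classes from best to worst, and we call the first one the \emph{top class}. A preference is \emph{trichotomous} if it has at most three classes. An \emph{upper contour set} of $i$ is a set of the form $\{y\in O: y\pref_i x\}$. When we speak of an agent's $r$ worst objects, these will always be strictly worse for her than all other objects.

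A \emph{random assignment} is a doubly stochastic matrix $p$, where $p(i)(x)$ is the probability that agent $i$ receives object $x$. We write $p(i)(S)=\sum_{x\in S}p(i)(x)$, and we say that $i$ \emph{holds} $x$ if $p(i)(x)>0$. An assignment is \emph{discrete} if all its entries are $0$ or $1$. A \emph{rule} $f$ maps each profile to a random assignment.

We write $p(i)\pref_i^{SD}q(i)$ if $p(i)(U)\geq q(i)(U)$ for every upper contour set $U$ of $i$, and $p(i)\succ_i^{SD}q(i)$ if in addition one of these inequalities is strict. An assignment $p$ is \emph{SD-efficient} if no $q$ satisfies $q(i)\pref_i^{SD}p(i)$ for all $i$ and $q(i)\succ_i^{SD}p(i)$ for some $i$. It is \emph{ex post efficient} if it is a convex combination of Pareto optimal discrete assignments. SD-efficiency implies ex post efficiency~\cite{BM,KS}.

A rule $f$ is \emph{weakly SD-strategyproof} if there are no $\pref$, $i$, and $\pref_i'$ with $f(\pref_i',\pref_{-i})(i)\succ_i^{SD}f(\pref)(i)$. It is \emph{top-strategyproof} if for all $\pref$, $i$, and $\pref_i'$,
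\[
f(\pref_i',\pref_{-i})(i)(T)=1\quad\Longrightarrow\quad f(\pref)(i)(T)=1,
\]
where $T$ is the top class of $\pref_i$. A lottery concentrated on $T$ strictly dominates every lottery that is not. Hence weak SD-strategyproofness implies top-strategyproofness.

We use the following fairness notions. An assignment $p$ is \emph{$\delta$-proportional} if
\[
p(i)(U)\geq |U|/n-\delta
\]
for every agent $i$ and every upper contour set $U$ of $i$. It is \emph{proportional} if this holds with $\delta=0$. It \emph{treats equals equally} if agents with the same preference receive the same total probability from each of their indifference classes. At a strict profile, it satisfies \emph{strong equal treatment of equals}~\cite{N} if, for every $k$, two agents whose lists agree in the first $k$ positions receive the same probability of each of those $k$ objects. All these properties follow from \emph{envy-freeness}, which requires $p(i)\pref_i^{SD}p(h)$ for all agents $i$ and $h$. A rule has an efficiency or fairness property if all its outcomes do.

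PS is defined at strict profiles. From time $0$ to time $1$, each agent consumes at unit speed her best object that has not run out, and the amounts consumed form the assignment. The outcome is SD-efficient and envy-free~\cite{BM}.

\begin{example}\label{ex}
Let $n=4$ and consider the strict profile
\begin{align*}
\pref_1:&\quad a_1,a_2,b,c\\
\pref_2,\ \pref_3:&\quad a_1,a_2,c,b\\
\pref_4:&\quad b,c,a_1,a_2.
\end{align*}
With columns in the order $a_1,a_2,b,c$,
\[
PS(\pref)=\begin{pmatrix}
\nicefrac13&\nicefrac13&\nicefrac16&\nicefrac16\\
\nicefrac13&\nicefrac13&0&\nicefrac13\\
\nicefrac13&\nicefrac13&0&\nicefrac13\\
0&0&\nicefrac56&\nicefrac16
\end{pmatrix}.
\]
If agent $4$ copies the list of agent $1$, she receives $(\nicefrac14,\nicefrac14,\nicefrac12,0)$, and so avoids $c$ with certainty.
\end{example}

\section{Results}

Example~\ref{ex} contains the main idea. Agent $4$ can avoid $c$ with certainty, and we will see that efficiency and incentives then entitle her to all of $b$ when she ranks it first. Agent $1$ is thus denied her third choice altogether. In our proofs, many agents have such an entitlement at the same profile, so that another agent is denied a long stretch of her list.

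We begin with two standard consequences of efficiency. The second is one direction of \cite[Lemma~3]{BM}.

\begin{lemma}\label{lem:eff}
Let $p$ be SD-efficient.
\begin{enumerate}
\item There are no agents $i,h$ and objects $x,y$ such that $i$ holds $x$, $h$ holds $y$, $y\pref_i x$, and $x\succ_h y$.
\item If the profile is strict, there is a function $\pi:O\to\mathbb R$ such that $\pi(y)>\pi(x)$ whenever some agent holds $x$ and strictly prefers $y$ to $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), exchanging equal small amounts of $x$ and $y$ would benefit $h$ without hurting $i$. For (ii), draw an arc from $x$ to $y$ whenever some agent holds $x$ and strictly prefers $y$. A small trade along a directed cycle would contradict SD-efficiency. So the graph is acyclic, and a topological order gives $\pi$.
\end{proof}

The next lemma produces the entitlement. Its proof adapts a step from~\cite{ALR}: an agent declares a tie, efficiency confines her to the less popular part of the tie, and she then ranks that part first. We apply this step to sets of objects and to events of probability one, which is why top-strategyproofness is enough.

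\begin{lemma}\label{lem:promote}
Let $f$ be ex post efficient and top-strategyproof, and let $A$ and $B$ be disjoint nonempty sets of objects. Fix an agent $i$ and the reports of the other agents. Suppose that all but at most $|B|-1$ of the other agents strictly prefer every object of $A$ to every object of $B$. If some report gives $i$ an object of $A\cup B$ with probability one, then every report with top class $B$ gives her an object of $B$ with probability one.
\end{lemma}
\begin{proof}
Let $i$ report $A\cup B$ as her top class and all remaining objects as one further class. Call the outcome $p$. By top-strategyproofness, $p(i)(A\cup B)=1$.

Write $p$ as a convex combination of Pareto optimal discrete assignments, and suppose that one of them gives $i$ an object $a\in A$. In that assignment the objects of $B$ go to $|B|$ other agents. At least one of these agents strictly prefers $a$ to her own object. A swap with $i$ benefits her and leaves $i$ indifferent, contradicting Pareto optimality. Hence $p(i)(A)=0$ and $p(i)(B)=1$. A second application of top-strategyproofness gives the claim.
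\end{proof}

To verify the hypothesis of Lemma~\ref{lem:promote}, we need a condition under which an agent avoids a set of objects with certainty.

\begin{lemma}\label{lem:avoid}
Let $p$ be SD-efficient, let $B$ and $C$ be disjoint nonempty sets of objects, and let $i$ and $j$ be distinct agents. Suppose that
\begin{enumerate}
\item agent $i$ weakly prefers every object of $B$ to every object of $C$;
\item all but at most $|B|-1$ of the agents outside $\{i,j\}$ strictly prefer every object of $C$ to every object of $B$; and
\item $p(i)(B\cup C)+p(j)(B\cup C)\leq1$.
\end{enumerate}
Then $p(i)(C)=0$.
\end{lemma}
\begin{proof}
Suppose that $p(i)(C)>0$. By Lemma~\ref{lem:eff}(i), an agent who strictly prefers all of $C$ to all of $B$ holds nothing in $B$. So at most $|B|-1$ agents outside $\{i,j\}$ hold objects of $B$. This gives the contradiction
\[
|B|\leq |B|-1+p(i)(B)+p(j)(B)\leq |B|-p(i)(C)<|B|.\qedhere
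\]
\end{proof}

Apart from top-strategyproofness, we use only the following consequence of weak SD-strategyproofness.

\begin{lemma}\label{lem:two}
Let $f$ be weakly SD-strategyproof, and let $A$ and $S$ be the first and second indifference classes of $\pref_i$. If $q=f(\pref_i',\pref_{-i})$ satisfies $q(i)(A\cup S)=1$, then $f(\pref)(i)(A)\geq q(i)(A)$.
\end{lemma}
\begin{proof}
The lottery $q(i)$ gives probability one to every upper contour set of $\pref_i$ other than $A$. If $q(i)(A)>f(\pref)(i)(A)$, it therefore strictly dominates $f(\pref)(i)$.
\end{proof}

We now combine these lemmas for trichotomous preferences. Given a partition of $O$ into nonempty sets $A$, $B$, and $C$, define four preferences by their indifference classes:
\begin{align*}
\kappa:&\quad A,\ C,\ B & \lambda:&\quad A,\ B,\ C\\
\beta:&\quad B,\ C,\ A & \varphi:&\quad A,\ B\cup C.
\end{align*}
Partition the agents into a set $K$ of size $|A|+|C|$ and a set $M$ of size $|B|$. Let $P$ be the profile in which the agents in $K$ report $\kappa$ and the agents in $M$ report $\beta$. For $j\in K$, let $P^j$ be obtained from $P$ by letting $j$ report $\lambda$. For $i\in M$, let $P^{j,i}$ be obtained from $P^j$ by letting $i$ report $\lambda$ as well.

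\begin{lemma}\label{lem:reduce}
Let $f$ be SD-efficient and weakly SD-strategyproof. Suppose that
\begin{equation}\label{eq:half}
f(P^{j,i})(i)(A)+f(P^{j,i})(j)(A)\geq1\qquad\text{for all }j\in K,\ i\in M.
\end{equation}
Then $f(P^j)(j)(C)\geq |C|/(|A|+|C|)$ for some $j\in K$.
\end{lemma}
\begin{proof}
The agents in $K$ receive at most $|A|$ units of $A$ in total. We can therefore choose $j\in K$ with $f(P)(j)(A)\leq|A|/|K|$.

Let $i\in M$. At $P^{j,i}$, exactly $|B|-1$ agents outside $\{i,j\}$ report $\beta$, and the rest report $\kappa$. By \eqref{eq:half} and Lemma~\ref{lem:avoid}, agent $i$ receives an object of $A\cup B$ with probability one at this profile. Both $\kappa$ and $\lambda$ rank $A$ strictly above $B$, so Lemma~\ref{lem:promote} gives $f(P^j)(i)(B)=1$.

This holds for all $|B|$ agents in $M$, so they exhaust $B$ at $P^j$. Thus $f(P^j)(j)(A\cup C)=1$. Apply Lemma~\ref{lem:two} to agent $j$, with true preference $\kappa$ and misreport $\lambda$. We obtain
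\[
f(P^j)(j)(A)\leq f(P)(j)(A)\leq\frac{|A|}{|A|+|C|}.
\]
The rest of her probability at $P^j$ lies on $C$.
\end{proof}

We are ready to prove the three parts of the theorem stated in the introduction. The first assumes only ex post efficiency and top-strategyproofness outside the strict domain.

\begin{theorem}\label{thm:ext}
Let $r\geq1$ and $n\geq2r+2$. Let $f$ be ex post efficient and top-strategyproof. Suppose that at every strict profile, the outcome of $f$ is SD-efficient and satisfies strong equal treatment of equals. Then at some strict profile an agent receives one of her $r$ worst objects with probability $r/(2r+1)$.
\end{theorem}
\begin{proof}
Partition $O$ into sets $A$, $B$, and $C$ with $|A|=r+1$, $|C|=r$, and $|B|=n-2r-1\geq1$. Fix a linear order on $O$, and write $\langle S\rangle$ for the strict list of the objects of $S$ in this order. Choose a set $K$ of $2r+1$ agents and an agent $j\in K$. Label the other agents $i_b$ for $b\in B$. Let $Q$ be the following strict profile:
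\begin{align*}
j:&\quad \langle A\rangle,\ \langle B\rangle,\ \langle C\rangle\\
h\in K\setminus\{j\}:&\quad \langle A\rangle,\ \langle C\rangle,\ \langle B\rangle\\
i_b\ \ (b\in B):&\quad b,\ \langle C\rangle,\ \langle A\rangle,\ \langle B\setminus\{b\}\rangle.
\end{align*}

We claim that $f(Q)(i_b)(b)=1$ for every $b\in B$. Fix $b$, and put $i=i_b$ and $D=B\setminus\{b\}$. Let $Q^b$ be the strict profile obtained from $Q$ when $i$ reports
\[
\langle A\rangle,\ b,\ \langle C\rangle,\ \langle D\rangle.
\]
Let $p=f(Q^b)$, and take $\pi$ as in Lemma~\ref{lem:eff}(ii). Each agent $i_d$ with $d\in D$ ranks $d$ first, so
\begin{equation}\label{eq:own}
\pi(x)\leq\pi(d)\qquad\text{whenever $d\in D$ and $i_d$ holds $x$.}
\end{equation}
We show in three steps that $p(i)(A\cup\{b\})=1$.

\begin{enumerate}
\item \emph{$p(i)(A)=p(j)(A)=1/2$.} Suppose that an agent $i_d$ with $d\in D$ holds some $a\in A$. Let
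\[
H=\{x\in O\setminus A:\pi(x)>\pi(a)\}.
\]
Since $i_d$ prefers every object of $C$ to $a$, we have $C\subseteq H$. The agents in $K\cup\{i\}$ prefer $a$ to every object of $H$, so by the choice of $\pi$ they hold nothing in $H$. By \eqref{eq:own}, an agent $i_e$ with $e\in D$ can hold an object of $H$ only if $e\in H$. Thus the $|H|$ objects of $H$ are shared by at most $|H\cap D|\leq|H|-r$ agents, which is impossible.

It follows that the $r+1$ objects of $A$ go entirely to the $2r+2$ agents in $K\cup\{i\}$. Their lists all begin with $\langle A\rangle$. By strong equal treatment of equals, each of them receives probability $1/2$ from $A$.

\item \emph{$p(i)(C)=0$.} Agent $i$ prefers $b$ to all of $C$, and every agent outside $\{i,j\}$ prefers all of $C$ to $b$. By the first step, Lemma~\ref{lem:avoid} applies with $\{b\}$ in place of $B$.

\item \emph{$p(i)(D)=0$.} Suppose that $i$ holds some $d\in D$, and let $L=\{x\in O:\pi(x)\leq\pi(d)\}$. Agent $i$ prefers every object outside $D$ to $d$, so $L\subseteq D$. By \eqref{eq:own}, the $|L|$ agents $i_e$ with $e\in L$ hold only objects of $L$. They therefore exhaust $L$. This contradicts the assumption that $i$ holds $d\in L$.
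\end{enumerate}

Every agent other than $i$ strictly prefers all of $A$ to $b$. Lemma~\ref{lem:promote}, with $\{b\}$ in place of $B$, now gives $f(Q)(i)(b)=1$, as claimed.

At $Q$, the agents in $K$ consequently share exactly the objects of $A\cup C$. By strong equal treatment of equals, each receives probability $(r+1)/(2r+1)$ from $A$. Hence $f(Q)(j)(C)=r/(2r+1)$, and $C$ consists of the $r$ worst objects of $j$.
\end{proof}

Since $r/(2r+1)>r/n$, a rule as in Theorem~\ref{thm:ext} is not proportional on the strict domain. For $n\geq4$, therefore, no SD-efficient and envy-free rule for strict preferences has an ex post efficient and top-strategyproof extension. In particular, PS has none. For PS, Lemma~\ref{lem:promote} also shows that even its pattern of zero entries cannot be kept.

\begin{corollary}
For $n\geq4$, no ex post efficient and top-strategyproof rule has the same zero entries as PS at every strict profile.
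\end{corollary}
\begin{proof}
Define $Q$ and $Q^b$ as above, but with $|A|=n-2$, $B=\{b\}$, $C=\{c\}$, and $|K|=n-1$. Under PS at $Q^b$, all agents first consume $A$. Then two agents move to $b$ and $n-2\geq2$ agents move to $c$. So $c$ runs out no later than $b$, and $i_b$ receives none of $c$. By Lemma~\ref{lem:promote}, a rule as in the statement gives all of $b$ to $i_b$ at $Q$. Under PS at $Q$, however, $j$ reaches $b$ at time $(n-2)/(n-1)<1$, when only $i_b$ has been consuming it. So $j$ receives a positive share of $b$, a contradiction.
\end{proof}

Our second theorem makes no symmetry assumption.

\begin{theorem}\label{thm:prop}
Let $f$ be SD-efficient and weakly SD-strategyproof. If $n\geq4$, then $f$ is not proportional. If $n\geq16$, then $f$ is not $(1/16-1/n)$-proportional. Both statements hold even if only trichotomous preferences may be reported.
\end{theorem}
\begin{proof}
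Lemma~\ref{lem:reduce}, including its use of Lemma~\ref{lem:promote}, involves only trichotomous preferences.

Suppose that $n\geq4$ and that $f$ is proportional. Take $|A|=n-2$ and $|B|=|C|=1$. An agent who reports $\lambda$ receives probability at least $(n-2)/n\geq1/2$ from $A$, so \eqref{eq:half} holds. By Lemma~\ref{lem:reduce}, some agent who reports $\lambda$ receives her worst object with probability at least $1/(n-1)$. Proportionality allows at most $1/n$.

Now suppose that $n\geq16$ and that $f$ is $\delta$-proportional with $\delta=1/16-1/n$. Let $s=\lceil3n/16\rceil$, and take $|A|=3s$, $|C|=s$, and $|B|=n-4s$. The set $B$ is nonempty because $4s\leq(3n+15)/4<n$. An agent who reports $\lambda$ receives probability at least $3s/n-\delta\geq 9/16-\delta>1/2$ from $A$, so \eqref{eq:half} holds. By Lemma~\ref{lem:reduce}, some agent who reports $\lambda$ receives probability at least $1/4$ from $C$. But $\delta$-proportionality, applied to her upper contour set $A\cup B$, bounds this probability by
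\[
\frac sn+\delta<\frac3{16}+\frac1n+\delta=\frac14.\qedhere
\]
\end{proof}

In the first statement of Theorem~\ref{thm:prop}, the bound $n\geq4$ is tight and SD-efficiency cannot be weakened to ex post efficiency. To see this, consider the usual version of random serial dictatorship for indifferences. The agents are ordered uniformly at random. Starting from the set of all discrete assignments, each agent in turn keeps only those remaining assignments that are best for her. One of the surviving assignments is then chosen, say uniformly at random.

This rule is ex post efficient. It is weakly SD-strategyproof, because for each order an agent cannot affect the set that she faces, and truthful reporting gives her the best object available in it. It is also proportional. Indeed, let $U$ be an upper contour set of an agent. With probability $|U|/n$ she is among the first $|U|$ agents. In that event, any remaining assignment gives her predecessors fewer than $|U|$ objects, so she can obtain an object of $U$ without changing theirs. Finally, for $n=3$ ex post efficiency and SD-efficiency coincide, even with indifferences \cite[Lemma~2]{ALR}.

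None of the three axioms can be dropped either. Random serial dictatorship satisfies all but SD-efficiency, serial dictatorship with a fixed order satisfies all but proportionality, and the extended PS rule of~\cite{KS} satisfies all but weak SD-strategyproofness.

The proof of Theorem~\ref{thm:prop} derives \eqref{eq:half} from proportionality, which forces $A$ to contain at least half of the objects. Under equal treatment of equals we can derive it from incentives instead. The set $A$ may then be small, and the bound becomes much stronger.

\begin{theorem}\label{thm:ete}
Let $r\geq1$ and $n\geq2r+3$. Let $f$ be SD-efficient and weakly SD-strategyproof, and suppose that it treats equals equally. Then at some profile an agent receives one of her $r$ worst objects with probability at least $r/(2r+2)$. This holds even if only trichotomous preferences may be reported.
\end{theorem}
\begin{proof}
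Take $|A|=r+2$, $|C|=r$, and $|B|=n-2r-2\geq1$, so that $|K|=2r+2$. By Lemma~\ref{lem:reduce}, it suffices to prove \eqref{eq:half}. Fix $j\in K$ and $i\in M$. For $x,y\in\{\kappa,\varphi,\lambda\}$, let $p^{xy}$ be the outcome when $i$ reports $x$, agent $j$ reports $y$, and the others report as in $P$. Among those others, $2r+1$ report $\kappa$ and $|B|-1$ report $\beta$. Each of the following steps also holds with the roles of $i$ and $j$ exchanged, by the same proof.

\begin{enumerate}
\item \emph{In $p^{xy}$, no agent who reports $\beta$ holds an object of $A$.} There are only $|B|-1$ such agents, so some agent with top class $A$ holds an object of $B$. Since $\beta$ ranks $B$ above $A$, the claim follows from Lemma~\ref{lem:eff}(i).

\item \emph{$p^{\varphi y}(i)(A)\geq1/2$ for every $y$.} Consider $p^{\kappa y}$. Agent $j$ receives at most one unit of $A$. By the first step, the $2r+2$ agents in $(K\setminus\{j\})\cup\{i\}$ receive at least $r+1$ units of $A$ in total. They all report $\kappa$, so equal treatment gives $p^{\kappa y}(i)(A)\geq1/2$. Now apply Lemma~\ref{lem:two} with true preference $\varphi$ and misreport $\kappa$.

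\item \emph{If $p^{\varphi y}(j)(A)\geq1/2$, then $p^{\lambda y}(i)(A)\geq1/2$.} By the hypothesis and the second step, both $i$ and $j$ receive probability at least $1/2$ from $A$ in $p^{\varphi y}$. Lemma~\ref{lem:avoid} gives $p^{\varphi y}(i)(A\cup B)=1$. Lemma~\ref{lem:two}, with true preference $\lambda$ and misreport $\varphi$, then gives $p^{\lambda y}(i)(A)\geq p^{\varphi y}(i)(A)\geq1/2$.
\end{enumerate}

By the second step, $p^{\varphi\varphi}(i)(A)\geq1/2$. The third step with the roles exchanged gives $p^{\varphi\lambda}(j)(A)\geq1/2$. The third step with $y=\lambda$ then gives $p^{\lambda\lambda}(i)(A)\geq1/2$. By equal treatment, $p^{\lambda\lambda}(j)(A)\geq1/2$ as well. Since $p^{\lambda\lambda}=f(P^{j,i})$, this proves \eqref{eq:half}.
\end{proof}

For $n\geq9$ we may take $r=\lfloor\sqrt n\rfloor$ in Theorem~\ref{thm:ete}. The rule then violates proportionality by at least
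\[
\frac r{2r+2}-\frac rn>\frac12-\frac3{2\sqrt n}.
\]
The same bound follows under the hypotheses of Theorem~\ref{thm:ext}.

We have shown that, with indifferences and at least four agents, SD-efficiency and weak SD-strategyproofness exclude every proportional rule. We do not know whether our constants are optimal. We also do not settle the question, left open in~\cite{ALR}, of whether an anonymous, SD-efficient, and weakly SD-strategyproof rule exists on the full domain. Anonymous rules treat equals equally, so Theorem~\ref{thm:ete} limits what a positive answer could offer: for every $n\geq5$, such a rule must at some profile give an agent her unique worst object with probability at least $1/4$.

\end{document}
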